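# The Exchange Rate between Mini-batch Size and Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of $n$ observations must be read to draw one sample from the posterior at temperature $T$? We study the worst case over data sets, for any prior and any class of uniformly bounded log likelihoods that is closed under truncation. No convexity, smoothness or finite dimension is assumed. Let $\beta=n/T$. The cost is governed by a susceptibility $S_\beta$, defined by the top eigenvalue of the weighted posterior covariance of the individual log likelihoods. An exact sample can be drawn with $O(\beta S_{4\beta}\log n)$ expected reads. Conversely, for $T\ge\sqrt n$, every adaptive algorithm with total variation error at most $1/4$ needs $c\beta S_{\beta/12}-\beta$ reads. If $S$ satisfies a doubling condition, the cost is $\min\{n,\beta S_\beta\}$ throughout $1\le T\le n/2$, up to a logarithmic factor and an additive $\beta$, for exact and biased samplers alike. Neither the closure assumption nor a logarithmic gap can be removed. We count data reads and do not restrict computation.

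## 1 Introduction

Given a prior $\nu$ and log likelihoods $\ell_i(\theta)=\log p(x_i\mid\theta)$, the posterior at temperature $T$ is
$$\pi(d\theta)\propto\exp\Big(\frac1T\sum_{i=1}^n\ell_i(\theta)\Big)\nu(d\theta).$$
A standard Markov chain for $\pi$ reads all $n$ observations at every step. Yet the data carry a total weight of only $\beta=n/T$, which suggests that far fewer should suffice.

Li and Wong [1] proposed that mini-batching and tempering are asymptotically equivalent. Their algorithm MINT uses batches of size $m=n^\tau$ to target $\beta=n^\lambda$, for any $\lambda<\tau$. Under their normal approximation, its invariant density differs from $\pi$ by a factor proportional to $\exp(\sigma_\theta^2\beta^2/2m)$, where $\sigma_\theta^2$ is the variance of the $\ell_i(\theta)$. Unless $m\gg\beta^2$, this factor can change the relative weights of the modes. The true price of a temperature could therefore lie anywhere between $\beta$ and $\beta^2$. It might also depend on the dimension, or on whether we accept a biased sampler.

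This paper identifies the price. Suppose we perturb the frequencies of the observations slightly. One draw from $\pi$ carries Fisher information about the perturbation, and in the most sensitive direction it is worth about $\beta S$ observations, where $S$ is the susceptibility defined in Section 3.2. A sampler cannot output more information than it reads. We show that this one-dimensional obstruction is essentially the only one.

Our contributions are as follows. They concern bounded log likelihoods, classes closed under truncation, and worst-case data.

1. A mini-batch Gibbs sampler with batch size $O(\beta S_{4\beta})$ leaves $\pi$ exactly invariant and mixes uniformly in $O(\log\beta)$ steps. It yields an exact sampler with $O(\beta S_{4\beta}\log n)$ expected reads.
2. We prove a corresponding lower bound for all algorithms, including adaptive and biased ones, when $T\ge\sqrt n$ or when $S$ is doubling. In the doubling case, bias saves at most a factor $O(\log n)$, apart from an additive $\beta$.
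3. We compute the cost in examples. Every exponent strictly between $1$ and $2$ occurs. For nonconcave $\gamma$-Lipschitz log likelihoods and a Gaussian prior, a quartic term $(\beta\gamma)^4$ appears, in every dimension.

## 2 Related work

We group earlier work into four categories.

**The tempering approach.** Subsamples serve as hot distributions in [2]. MINT [1] was developed further in [3]. Zhao and Tang [4] bound the total variation bias of such chains when the population risk is smooth and has a unique minimizer. These results concern particular approximate algorithms.

**The auxiliary variable approach.** The Poisson augmentation that we use is due to Zhang and De Sa [5]. Yuan and Wang [6] combine it with gradient proposals. In our notation, their spectral gap comparisons with a full-batch chain lose a factor $\exp(-\Theta(\beta^2/m))$, so they call for batches of order $\beta^2$. We show that batches of order $\beta S_{4\beta}$ suffice.

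**The stochastic oracle approach.** Dughmi et al. [7] sample exactly from exponential weights on a finite set using Bernoulli factories. Gopi, Lee and Liu [8] and Chen et al. [9] give high-accuracy samplers under log-concavity or a functional inequality. These works count function or gradient evaluations, which is a stricter measure than ours.

**Lower bounds.** Zhang, Cooper and De Sa [10] bound the worst-case batch size of a family of exact Metropolis–Hastings methods. Johndrow, Pillai and Smith [11] limit the gain from subsampling MCMC under a posterior fluctuation condition, even with control variates. Our bound is specific to each model class and comes with an algorithm for that class.

Several tools come from elsewhere. Lemma 2 adapts the entropic stability argument of Chen and Eldan [12]. Related ideas underlie domain sparsification [13]. The moving exponent in Proposition 3 goes back to Gross [14], and its use for uniform mixing follows [15]. The passage from uniform mixing to exact sampling is that of Göbel et al. [16]. The posterior covariance of the log likelihoods is a known diagnostic of case influence [17].

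## 3 Mini-batch Gibbs sampling

### 3.1 The algorithm

Let $\nu$ be a probability measure on $\Theta$, and let $\mathcal L$ be a nonempty class of measurable functions $\Theta\to[0,1]$. A data set is a list $\ell_1,\dots,\ell_n\in\mathcal L$. Log likelihoods with range $B$ reduce to this case by shifting, scaling, and replacing $T$ with $T/B$. We assume $T\ge1$ and $\beta=n/T\ge2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

For $r\ge1$ and a vector $N$ of counts, put $|N|=\sum_iN_i$ and
$$\pi_{r,N}(d\theta)\propto\prod_i\big(1+\ell_i(\theta)/r\big)^{N_i}\,\nu(d\theta).$$

> **Algorithm 1** (one step from $\theta$, with parameter $R$)
>
> 1. Read a $\mathrm{Poisson}((R+1)\beta)$ number of observations, chosen uniformly with replacement.
> 2. Keep each copy of observation $i$ with probability $(R+\ell_i(\theta))/(R+1)$. Let $N_i$ be the number of copies kept.
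> 3. Draw the next state from $\pi_{R,N}$.

We will need general weights. A *weighted data set* $a$ is a finite list of functions $\ell_i$ with weights $a_i>0$; entries of weight zero are dropped. Its mass is $|a|=\sum_ia_i$, and its posterior is $\pi_a\propto e^{\sum_ia_i\ell_i}\nu$. The *augmented system at level $r$* is
$$\theta\sim\pi_a,\qquad N_i\mid\theta\sim\mathrm{Poisson}\big(a_i(r+\ell_i(\theta))\big)\ \text{ independently}.\tag{1}$$
The factors $e^{-a_i\ell_i(\theta)}$ in the Poisson probabilities cancel the likelihood. Hence the law of $\theta$ given $N$ is $\pi_{r,N}$. Algorithm 1 is the Gibbs sampler for (1) with $a_i=1/T$ and $r=R$, so it is reversible for $\pi$.

### 3.2 The main result

A *sampler* knows $\nu,\mathcal L,n,T$. It queries indices adaptively and receives the whole function $\ell_i$ for each query. It has unlimited computation but no precomputed summary of the data. Let $M_\varepsilon$ be the infimum of the worst-case expected number of reads, over samplers whose output law is within total variation $\varepsilon$ of $\pi$ on every data set.

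The *susceptibility* of a weighted data set is
$$S(a)=\max\Big\{\operatorname{Var}_{\pi_a}\Big(\sum_ia_iv_i\ell_i\Big):\ \sum_ia_iv_i^2\le1\Big\}.$$
This is the top eigenvalue of the matrix $\sqrt{a_ia_j}\operatorname{Cov}_{\pi_a}(\ell_i,\ell_j)$. The sum inside the variance ranges over an interval of length at most $\sqrt{|a|}$, so $S(a)\le|a|/4$. Define
$$S_b=\max\Big\{1,\ \sup_{|a|\le b}S(a)\Big\},$$
where the supremum is over weighted data sets from $\mathcal L$.

A *truncation* is a nondecreasing, concave, $1$-Lipschitz map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$. The basic example is $\min(x,u)$, which truncates the energy of one observation as the equi-energy sampler [18] truncates the total energy. We call $\mathcal L$ *closed* if $\varphi(\ell)\in\mathcal L$ for every $\ell\in\mathcal L$ and every truncation $\varphi$. A closed class contains the zero function.

**Theorem 1.** *Let $\nu$ be any prior and let $\mathcal L$ be closed.*

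*(a) Run Algorithm 1 with $R=64S_{4\beta}$ from any state, and let $0<\varepsilon<1$. After $t\ge C\log(\beta/\varepsilon)$ steps, its density with respect to $\pi$ lies in $[1-\varepsilon,1+\varepsilon]$. Moreover,*
$$M_\varepsilon\le C\beta S_{4\beta}\log(\beta/\varepsilon),\qquad M_0\le C\beta S_{4\beta}\log n.$$

*(b) If $T\ge\sqrt n$, then $M_{1/4}\ge c\beta S_{\beta/12}-\beta$.*

*(c) Suppose $S_{4b}\le KS_b$ for all $b\le\beta$. Then, with no further restriction on $T$,*
$$c_K\min\{n,\beta S_\beta\}-\beta\ \le\ M_{1/4}\ \le\ M_0\ \le\ C_K\min\{n,\beta S_\beta\}\log n.$$
*In particular, $M_0\le C'_K(M_{1/4}+\beta)\log n$. These constants depend only on $K$.*

If a model is not closed, part (a) still applies, with $S$ computed on the class of all its truncations. We prove (a) next. The upper bound in (c) follows from (a) and $M_0\le n$. The lower bounds are proved in Section 5.

### 3.3 Analysis

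At level $r=\infty$ the batch says nothing about $\theta$. We lower $r$ to $R$ and show that the susceptibility controls how fast the batch becomes informative.

Define
$$\varphi_r(x)=r\log(1+x/r),\qquad\psi_r(x)=\frac{x}{1+x/r},\qquad\xi_r=2\varphi_r-\psi_r.$$
With $y=(1+x/r)^{-1}$, their derivatives are $y$, $y^2$ and $2y-y^2$. All three maps are therefore truncations. Since $\psi_r+\xi_r=2\varphi_r$, the measure $\pi_{r,N}$ is the posterior of the weighted data set that gives weight $w_i=N_i/(2r)$ to each of $\psi_r(\ell_i)$ and $\xi_r(\ell_i)$.

Fix $\kappa\ge1$. Call $N$ *good at level $r$* if this weighted data set has susceptibility at most $\kappa$ whenever the weights of the $\psi_r(\ell_i)$ are changed to $w_i(1+h_i)$ with $|h_i|\le1/(2\kappa)$.

**Lemma 2.** *Let $N$ be good at level $r$. For a probability measure $\mu$, put $\Delta_i=\mu(\psi_r(\ell_i))-\pi_{r,N}(\psi_r(\ell_i))$. Then*
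$$\sum_i\frac{N_i}{r}\Delta_i^2\le8\kappa\,\mathrm{KL}(\mu\,\|\,\pi_{r,N}).$$

*Proof.* Take $h_i=\Delta_i/(2\kappa)$ and $G=\sum_iw_ih_i\psi_r(\ell_i)$. For $t\in[0,1]$, tilting $\pi_{r,N}$ by $e^{tG}$ changes the weights to $w_i(1+th_i)\ge w_i/2$. Since $N$ is good, the variance of $G$ under this tilt is at most $2\kappa\sum_iw_ih_i^2$. Integrating twice in $t$ gives
$$\log\pi_{r,N}(e^G)\le\pi_{r,N}(G)+\kappa\sum_iw_ih_i^2.$$
The variational inequality $\mathrm{KL}(\mu\|\pi_{r,N})\ge\mu(G)-\log\pi_{r,N}(e^G)$ now yields $\mathrm{KL}\ge\sum_iw_i\Delta_i^2/(4\kappa)$. ∎

For the system (1), write $\mathbb E_\theta$ for expectation given $\theta$, and set
$$\delta=\sup_{\theta,\ r\ge R}\mathbb E_\theta\Big[\frac{|N|}{r}\,\mathbf 1\{N\text{ is not good at level }r\}\Big].$$
Norms below are taken under $\pi_a$.

**Proposition 3.** *Let $1<p\le q\le2$ and $(p-1)R\ge32\kappa(q-1)$. If $f$ is bounded above and below by positive constants, then at level $R$,*
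$$\mathbb E\big[\pi_{R,N}(f)^q\big]\le\|f\|_p^q+(q-1)\,\delta\,\|f\|_q^q.\tag{2}$$
*If $\mathcal L$ is closed, $|a|\le b$, $\kappa=S_{4b}$ and $R\ge50$, then $\delta\le e^{-Rb}$.*

*Proof.* **Step 1: changing the level.** Fix $s\in[1,2]$ and a function $g$ bounded between positive constants. Let $P(N)$ be the marginal probability of $N$ at level $r$. Put $F(N)=\pi_{r,N}(g)$ and $Q=PF$. Both $P$ and $Q$ are mixtures of Poisson probabilities, so both satisfy
$$\partial_rQ(N)=\sum_ia_i\big(Q(N-e_i)-Q(N)\big),$$
where terms with a negative count vanish.

We differentiate $\mathbb E F^s=\sum_NQ^sP^{1-s}$ and shift the summation index in the terms $P(N)F(N)^s$. Poisson tails justify termwise differentiation here and below. With $x_i=F(N-e_i)/F(N)-1$, the result is
$$-\partial_r\mathbb EF^s=\sum_i\sum_{N:N_i\ge1}a_iP(N-e_i)F(N)^s\big[(1+x_i)^s-1-sx_i\big].$$
The bracket is at most $(s-1)x_i^2$. To see this, multiply $(1+x)^{s-1}\le1+(s-1)x$ by $1+x$.

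Let $\mu\propto g\,\pi_{r,N}$ and $y_i=(1+\ell_i/r)^{-1}=1-\psi_r(\ell_i)/r\ge1/2$. The form of the Poisson probabilities gives
$$a_iP(N-e_i)=P(N)\frac{N_i}{r}\pi_{r,N}(y_i),\qquad x_i=\frac{\mu(y_i)}{\pi_{r,N}(y_i)}-1=-\frac{\Delta_i}{r\,\pi_{r,N}(y_i)}.$$
Therefore
$$-\partial_r\mathbb EF^s\le\frac{2(s-1)}{r^2}\,\mathbb E\Big[F^s\sum_i\frac{N_i}{r}\Delta_i^2\Big].\tag{3}$$

**Step 2: changing the exponent.** Let $u=u(r)=p-(p-1)R/r$, which increases from $1$ at $r=R$ to $p$ at infinity. Put
$$\Phi=\pi_{r,N}(f^u)^{q/u},\qquad J(r)=\mathbb E\Phi.$$
With $\mu\propto f^u\pi_{r,N}$, we have $\partial_u\Phi=(q/u^2)\,\Phi\,\mathrm{KL}(\mu\|\pi_{r,N})$, and $q/u^2\ge1/2$. Combining this with (3), for $g=f^u$ and $s=q/u$, gives
$$J'(r)\ge\frac1{r^2}\,\mathbb E\Big[\Phi\Big(\frac{(p-1)R}{2}\mathrm{KL}(\mu\|\pi_{r,N})-2(q-1)\sum_i\frac{N_i}{r}\Delta_i^2\Big)\Big].$$
For good $N$ the integrand is nonnegative, by Lemma 2. For the other $N$ we use $|\Delta_i|\le1$ and $\Phi\le\mathbb E[f(\theta)^q\mid N]$, and then condition on $\theta$. This gives
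$$J'(r)\ge-2(q-1)\delta\|f\|_q^q/r^2.\tag{4}$$

The laws of $N$ under any two values of $\theta$ have KL divergence at most $|a|/r$. Hence $\pi_{r,N}(f^p)\to\pi_a(f^p)$ in probability as $r\to\infty$. Since $u\le p$, it follows that $\limsup J(r)\le\|f\|_p^q$. Integrating (4) over $[R,\infty)$ proves (2), because $R\ge32$.

**Step 3: the error term.** If $|N|\le3rb$, every weighted data set in the definition of goodness has mass at most $1.25|N|/r\le4b$. Thus $N$ is good. Given $\theta$, the variable $|N|$ is Poisson with mean $\zeta\le1.02rb$. Consequently
$$\mathbb E_\theta\Big[\frac{|N|}{r}\mathbf 1\{|N|>3rb\}\Big]\le\mathbb E_\theta\Big[\frac{|N|}{r}e^{|N|-3rb}\Big]=\frac{e\zeta}{r}e^{(e-1)\zeta-3rb}\le3b\,e^{-1.24rb}\le e^{-Rb}.\qquad∎$$

*Proof of Theorem 1(a).* Let $k_t(\theta,\theta')$ be the $t$-step transition density with respect to $\pi$. It is symmetric, because $k_1(\theta,\theta')=\sum_NP(N\mid\theta)P(N\mid\theta')/P(N)$.

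The density $d\pi_{R,N}/d\nu$ lies between $(1+1/R)^{-|N|}$ and $(1+1/R)^{|N|}$. The density $d\pi/d\nu$ lies between $e^{-\beta}$ and $e^\beta$. Averaging over $N$ gives $e^{-3\beta}\le k_1\le e^{3\beta}$, and the same bounds follow for every $k_t$.

Put $L=\lceil\log_2(24\beta^2)\rceil$, $p_j=1+2^{j-L}$ and $f_j=k_{j+1}(\theta,\cdot)$. Since $f_0$ is a density bounded by $e^{3\beta}$, we have $\log\|f_0\|_{p_0}\le3\beta2^{-L}$. By reversibility, $f_{j+1}(\theta')=\mathbb E_{\theta'}\pi_{R,N}(f_j)$. Jensen's inequality, Proposition 3 and $\|f_j\|_{p_j}\ge1$ give, for $j<L$,
$$\log\|f_{j+1}\|_{p_{j+1}}\le\log\|f_j\|_{p_j}+(p_{j+1}-1)e^{-58\beta}.$$
Summing over $j$, we obtain
$$\|f_L-1\|_2^2\le\exp\big(6\beta2^{-L}+4e^{-58\beta}\big)-1\le1/\beta.$$

Let $D(t)=\sup|k_t-1|$, which is nonincreasing in $t$. We have the identity
$$k_{s+t}(\theta,\theta')-1=\int\big(k_s(\theta,z)-1\big)\big(k_t(\theta',z)-1\big)\,\pi(dz).$$
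It gives $D(s+t)\le D(s)D(t)$ and, by Cauchy–Schwarz, $D(2L+2)\le1/\beta$. So $D(t)\le\varepsilon$ for $t\ge C\log(\beta/\varepsilon)$. Each step makes $(R+1)\beta$ reads on average, which proves the bound on $M_\varepsilon$.

For an exact sample, choose $t=O(\log n)$ with $D(t)\le1/n$, and let $\mu_t$ be the law of the chain after $t$ steps from a fixed state. Then $(n+1)\pi-n\mu_t$ is a probability measure. With probability $1/(n+1)$, read all the data and sample from that measure. Otherwise run the chain. The output has law $\pi$, and the expected cost is at most $t(R+1)\beta+1$. ∎

### 3.4 The sampler in practice

Step 3 of Algorithm 1 can be replaced by one move of any kernel that is reversible for $\pi_{R,N}$, such as Metropolized Hamiltonian Monte Carlo. The chain remains reversible for $\pi$. If all these kernels have spectral gap at least $\gamma$, the new Dirichlet form is at least $\gamma\,\mathbb E\operatorname{Var}_{\pi_{R,N}}(f)$. That is $\gamma$ times the Dirichlet form of Algorithm 1. With $R=64S_{4\beta}$, Theorem 1(a) then gives a gap of at least $c\gamma$.

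A particular data set may be much easier than the worst case. The analysis only involves its own resampled versions.

**Corollary 4.** *Fix a data set and $\kappa\ge1$. Put $R=64\kappa$ and define $\delta$ as above. From any state, the law $\mu_t$ of Algorithm 1 satisfies $\mathrm{KL}(\mu_t\|\pi)\le6\beta2^{-t}+2\delta$ for $t\ge1$.*

*Proof.* Apply (2) to $f=d\mu_t/d\pi$ with $p=1+\eta$ and $q=1+2\eta$, and differentiate at $\eta=0$. With the data processing inequality, this gives $\mathrm{KL}(\mu_{t+1}\|\pi)\le\frac12\mathrm{KL}(\mu_t\|\pi)+\delta$. Finally, $\mathrm{KL}(\mu_1\|\pi)\le3\beta$. ∎

## 4 Examples

### 4.1 Lipschitz likelihoods with a Gaussian prior

Our first class contains multimodal posteriors.

**Corollary 5.** *Let $\nu$ be the standard Gaussian on $\mathbb R^d$, and let $\mathcal L$ consist of all $\gamma$-Lipschitz functions into $[0,1]$. Put $m_*=\min\{n,\ \beta^2,\ \beta+(\beta\gamma)^4\}$. Then, for every $d\ge1$,*
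$$cm_*-\beta\le M_{1/4}\le M_0\le Cm_*\log n.$$

*Proof.* The class is closed. We show that $S_b$ is within absolute constant factors of $1+\min\{b,b^3\gamma^4\}$, so that Theorem 1(c) applies with an absolute $K$. We may assume $b\ge1$.

If $|a|\le b$, then $\sum_ia_i\ell_i$ is $b\gamma$-Lipschitz. The Gaussian log-Sobolev inequality [14] gives $\mathrm{KL}(\pi_a\|\nu)\le b^2\gamma^2/2$. If $\sum_ia_iv_i^2\le1$, then $G=\sum_ia_iv_i\ell_i$ is $\sqrt b\,\gamma$-Lipschitz. Gaussian concentration gives $\int\exp\big((G-\nu(G))^2/(4b\gamma^2)\big)d\nu\le\sqrt2$. By the variational inequality,
$$S(a)\le2b^3\gamma^4+2b\gamma^2\le1+3b^3\gamma^4.$$
We also have $S(a)\le b/4$.

Conversely, give weight $b/2$ to each of $\ell_\pm=\min\{1,\gamma\max(\pm\theta_1,0)\}$. The posterior is symmetric. The density of $|\theta_1|$ increases on $[0,u]$, where $u=\min\{b\gamma/2,1/\gamma\}$, so $|\theta_1|\ge u/2$ with probability at least $1/2$. Taking $v_\pm=\pm b^{-1/2}$ gives $S(a)\ge b\gamma^2u^2/32$. ∎

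### 4.2 Uniformly concave likelihoods

Let $\nu$ be log-concave on a convex set $\Theta\subset\mathbb R^d$. For $\alpha\ge2$ and $0<\eta\le1/2$, let $\mathcal L$ consist of the measurable $\ell:\Theta\to[0,1]$ with
$$\ell\Big(\frac{\theta+\theta'}2\Big)\ge\frac{\ell(\theta)+\ell(\theta')}2+\eta\,|\ell(\theta)-\ell(\theta')|^\alpha.\tag{5}$$

**Corollary 6.** *In every dimension, $M_0\le C\eta^{-2/\alpha}\beta^{2-2/\alpha}\log n$. For the uniform prior on $[-1,1]$ and $\eta$ small enough in terms of $\alpha$,*
$$M_{1/4}\ge c_{\alpha,\eta}\min\{n,\beta^{2-2/\alpha}\}-\beta.$$

For $\alpha>2$ and $0<\lambda<1$, the optimal exponent in the notation of [1] is thus $\tau=\min\{1,(2-2/\alpha)\lambda\}$.

*Proof.* We first check closure. Let $x=\ell(\theta)\le y=\ell(\theta')$ and $s=\frac12+\eta(y-x)^{\alpha-1}\le1$. By (5) and concavity, the value of $\varphi(\ell)$ at the midpoint is at least $\varphi(x)+s(\varphi(y)-\varphi(x))$. Since $\varphi(y)-\varphi(x)\le y-x$, the function $\varphi(\ell)$ satisfies (5).

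To bound $S$ we use Maurey's method [19]. Let $|a|\le b$, $U=\sum_ia_i\ell_i$ and $G=\sum_ia_iv_i\ell_i$, where $\sum_ia_iv_i^2=4\omega^2$ and $\omega=\eta^{1/\alpha}b^{1/\alpha-1/2}$. Put $z=\omega\big(\sum_ia_i(\ell_i(\theta)-\ell_i(\theta'))^2\big)^{1/2}$. By Hölder's inequality, $U$ at the midpoint exceeds $\frac12(U(\theta)+U(\theta'))$ by at least $z^\alpha$. Also, $\frac12(G(\theta)-G(\theta'))\le z\le1+z^\alpha$.

The Prékopa–Leindler inequality therefore gives $\pi_a(e^G)\pi_a(e^{-G})\le e^2$. For an independent copy $G'$ of $G$,
$$\pi_a(e^G)\,\pi_a(e^{-G})=\mathbb E\cosh(G-G')\ge1+\operatorname{Var}_{\pi_a}G.\tag{6}$$
Hence $S(a)\le2\eta^{-2/\alpha}b^{1-2/\alpha}$.

On $[-1,1]$, the Lipschitz functions $\ell_\pm=(2\pm\theta-|\theta|^\alpha)/4$ satisfy (5) for small $\eta$, by Clarkson's inequality. With weights $b/2$, the posterior is proportional to $e^{-b|\theta|^\alpha/4}$. So $S(a)\ge b\operatorname{Var}(\theta)/16\ge c_\alpha b^{1-2/\alpha}$ for $b\ge1$. Now apply Theorem 1(a) and (c). ∎

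### 4.3 Limits of the theorem

The next result is proved in the appendix.

**Proposition 7.** *Take $n\ge\beta^5$.*

*(i) There are a prior and a closed class with $\sup_bS_b\le2$ such that $M_{1/4}\ge c\beta\log\beta$ along a sequence $\beta\to\infty$.*

*(ii) There are a class that is not closed and two priors, each with $\sup_bS_b<\infty$, such that the following holds for large $\beta$. Under the first prior, $M_{1/4}\ge c\beta^{3/2}$. Under the second, $M_{1/4}\le C\beta\log\beta$ while $M_0\ge c\beta^{3/2}$.*

Thus the factor $\log\beta$ in Theorem 1(a) is necessary. Without closure, both the formula for the cost and the comparison between exact and biased sampling can fail by a polynomial factor.

## 5 A lower bound for all samplers

### 5.1 Background

A large susceptibility gives two nearby weight vectors with very different posteriors. The difficulty is that a real data set has weights in multiples of $1/T$, and rounding can change a high-dimensional posterior completely. We avoid rounding by using the augmentation (1) at level $r=T$. It produces a random data set whose tempered posterior has exactly the required average.

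### 5.2 Analysis

**Proposition 8.** *Let $\mathcal L$ be closed, $|a|\le b\le\beta/12$, and $S:=S(a)\ge800$. Suppose that either (i) $b\le T$, or (ii) $T\ge C_0S_{4b}^2/S$, where $C_0$ is a sufficiently large absolute constant. Then $M_{1/4}\ge c\beta S$.*

*Proof.* **Step 1: two separated posteriors.** Choose $v$ attaining $S(a)$. The indices with $|v_i|>2/\sqrt S$ satisfy $\sum a_i|v_i|\le\sqrt S/2$. After these $v_i$ are set to zero, $\sum_ia_iv_i\ell_i$ still has standard deviation at least $\sqrt S/2$. Put $h=200v/\sqrt S$ and $G=\sum_ia_ih_i\ell_i$. Then
$$|h_i|\le\tfrac12,\qquad\sum_ia_ih_i^2\le\frac{4\cdot10^4}{S},\qquad\operatorname{Var}_{\pi_a}G\ge10^4.$$
Let $a_i^\pm=a_i(1\pm h_i)$, with posteriors $\pi_\pm\propto e^{\pm G}\pi_a$. Their Hellinger affinity is $(\pi_a(e^G)\pi_a(e^{-G}))^{-1/2}$, which is at most $0.01$ by (6). Hence $\mathrm{TV}(\pi_+,\pi_-)\ge0.99$.

**Step 2: random data sets.** For $w\in\{a,a^+,a^-\}$ and a law $\mu$ on $\Theta$, define a data set $\mathcal D(w,\mu)$ as follows. Draw $\theta\sim\mu$ and, independently, $W\sim\mathrm{Poisson}(n/2)$. Then draw $W$ independent labels. A label equals $i\ge1$ with probability
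$$\rho_i=2w_i(T+\ell_i(\theta))/n,$$
and equals $0$ otherwise. This is valid because $\sum_{i\ge1}\rho_i\le6b/\beta\le1/2$.

If $W\le n$, place the labels at distinct, uniformly random positions. A position with label $i\ge1$ holds $\varphi_T(\ell_i)$, and all others hold the zero function. If $W>n$, use the all-zero data set. Since $n\ge12b\ge48S$, this event has probability at most $2/n\le10^{-4}$.

Given $\theta$, the label counts $N_i$ are independent Poisson variables with means $w_i(T+\ell_i(\theta))$. When $W\le n$, the tempered posterior of the data set is $\pi_{T,N}$. Under $\mathcal D(a^\pm,\pi_\pm)$, the pair $(\theta,N)$ follows (1), so $\mathbb E\pi_{T,N}=\pi_\pm$.

Take a sampler with error $1/4$ and expected cost at most $M$. Its output laws on these two random data sets are at distance at least $0.48$. Stop it after $m=\lfloor20M\rfloor$ reads. By Markov's inequality, the distance remains at least $1/3$. We now bound this distance from above along the sequence
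$$\mathcal D(a^+,\pi_+),\quad\mathcal D(a,\pi_+),\quad\mathcal D(a,\pi_-),\quad\mathcal D(a^-,\pi_-).$$

**Step 3: changing the weights.** Condition on $\theta$, $W$ and the positions. The stopped sampler sees at most $m$ independent labels. Suppose each $\rho_i$ with $i\ge1$ is multiplied by $1+t_i$. Since $\rho_0\ge1/2$, the $\chi^2$ divergence for one label is
$$\sum_{i\ge1}\rho_it_i^2+\frac{(\sum_{i\ge1}\rho_it_i)^2}{\rho_0}\le2\sum_{i\ge1}\rho_it_i^2.$$
This also bounds the KL divergence. By Pinsker's inequality, the output law moves by at most
$$\Big(m\sum_{i\ge1}\rho_it_i^2\Big)^{1/2}.\tag{7}$$
For $w=a$ we have $\rho_i\le4a_i/\beta$. Taking $t=\pm h$, the first and last transitions each contribute at most $400\sqrt{m/(\beta S)}$.

**Step 4: changing the law of $\theta$.** In case (i), compare both middle data sets with the one whose label probabilities are $2a_i/\beta$, independently of $\theta$. Here $|t_i|\le1/T$. By (7), each comparison contributes at most $\sqrt{2mb/(\beta T^2)}\le\sqrt{m/(\beta S)}$, since $4S\le b\le T$.

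In case (ii), observe that when $W\le n$ the data set is a uniformly random arrangement determined by $N$. Up to an error $2\cdot10^{-4}$, it suffices to compare the laws of $N$. Apply Proposition 3 with
$$R=T,\qquad\kappa=S_{4b},\qquad q=2,\qquad p=1+32\kappa/T,\qquad f=d\pi_\pm/d\pi_a.$$
Since $\kappa\ge S$, a large $C_0$ ensures $T\ge50$ and $p\le3/2$.

Let $\Lambda(t)=\log\pi_a(e^{\pm tG})$. For $0\le t\le3/2$, the weights $a_i(1\pm th_i)$ lie between $a_i/4$ and $2a_i$. Thus $\Lambda''(t)\le4\kappa\sum_ia_ih_i^2\le C\kappa/S$. It follows that
$$2\log\|f\|_p=\frac2p\big(\Lambda(p)-p\Lambda(1)\big)\le(p-1)\sup_{[0,p]}\Lambda''\le\frac{C\kappa^2}{ST}\le\frac{C}{C_0}.$$
Also $f\le e^{b/2}$, so (2) gives
$$\mathbb E\big[\pi_{T,N}(f)^2\big]-1\le e^{C/C_0}-1+e^{-(T-1)b}\le10^{-4}.$$
The left side is the $\chi^2$ divergence of the law of $N$ under $\mathcal D(a,\pi_\pm)$ from its law under $\mathcal D(a,\pi_a)$. So the middle transition contributes at most $0.02$.

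In both cases $1/3\le802\sqrt{m/(\beta S)}+0.02$, which gives $M\ge c\beta S$. ∎

*Proof of Theorem 1(b).* Take $b=\beta/12$. Since $T\ge\sqrt n$, we have $b\le T$. If $S_b<1600$, the claim is trivial for small $c$. Otherwise choose $a$ with $|a|\le b$ and $S(a)\ge S_b/2$, and apply case (i). ∎

*Proof of the lower bound in Theorem 1(c).* Note that $\min\{n,\beta S_\beta\}=\beta\min\{T,S_\beta\}$. By decreasing $c_K$, we may assume that $\min\{T,S_\beta\}$ exceeds any given constant depending on $K$.

Let $b$ be the largest of $\beta/16,\beta/64,\dots$ with $S_b\le T/(2C_0K^2)$. It exists because $S_b=1$ for $b\le4$. Doubling gives
$$S_b\ge\min\{S_\beta/K^2,\ T/(2C_0K^3)\}\ge1600.$$
Choose $a$ with $|a|\le b$ and $S(a)\ge S_b/2$. Then $C_0S_{4b}^2/S(a)\le2C_0K^2S_b\le T$, so case (ii) applies. ∎

## 6 Conclusions and future work

For bounded log likelihoods closed under truncation, the trade between mini-batching and tempering suggested in [1] is governed by one eigenvalue. Under doubling, a draw costs $\min\{n,\beta S_\beta\}$ reads, up to a logarithmic factor and an additive $\beta$. The dimension and the number of modes matter only through $S$.

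Three questions remain open. We do not know whether doubling is needed when $T<\sqrt n$. Proposition 7 shows that classes which are not closed require a different invariant. Finally, sampling from $\pi_{R,N}$ can be computationally hard, as can the rare correction step of the exact sampler. It would be useful to know when the optimal number of reads is compatible with an optimal running time.

## A Appendix: proof of Proposition 7

Part (i) uses moment matching as in [20]. Part (ii) uses the perturbation from uniformity testing [21].

### A.1 Two common ingredients

**Product priors.** Suppose the coordinates $\theta_z\in[0,1]$ are independent under the prior, and each equals $1$ with probability at least $1/4$. Consider the closed class of all truncations of coordinates. Every posterior is a product, so the matrix defining $S(a)$ is block diagonal.

For the entries $\varphi_i(\theta_z)$ of one block, put $V=\sum_ia_i(\varphi_i(1)-\varphi_i(\theta_z))\ge0$. The trace of the block is at most $\pi_a(V)=\nu(Ve^{-V})/\nu(e^{-V})\le4/e$. Hence
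$$S_b\le2\quad\text{for all }b.\tag{8}$$

**A testing reduction.** Let $d=\lfloor\beta/2\rfloor$. Draw $x_1,\dots,x_d$ independently from a law $\omega$ on $[-\frac12,\frac12]$, and put $w_z=1+x_z$. Form a data set with $\lfloor Tw_z\rfloor$ copies of the function $\theta\mapsto\theta_z$, padded with zeros and randomly ordered. As $\beta\to\infty$ with $n\ge\beta^5$, its posterior is within $o(1)$ of $\pi_w$ in total variation.

Let $\beta\le m\le\beta^2$. Up to total variation $O((m^2+md)/n)=o(1)$, making $m$ reads amounts to making $m$ independent draws in which $z$ has probability $w_z/\beta$. With failure probability $o(1)$, these can be taken from a sample of $\mathrm{Poisson}(2m)$ size.

Put $r=2m/\beta$. That sample can be simulated from independent pairs of Poisson counts with means $r(1+x_z)$ and $r(1-x_z)$. The second counts supply zeros, and the remaining zeros have a rate that does not depend on $x$.

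Let $L_x$ be the likelihood ratio of one pair against $x=0$, and let $L_\omega=\int L_x\,\omega(dx)$. Since $\mathbb E_0[L_xL_{x'}]=e^{2rxx'}$,
$$\mathbb E_0(L_\omega-L_{\omega'})^2=\sum_{j\ge1}\frac{(2r)^j}{j!}\big(\omega(x^j)-\omega'(x^j)\big)^2.\tag{9}$$

Suppose the averages of $\pi_w$ under $\omega$ and $\omega'$ are at distance $D$, while the laws of all the counts are at distance $D'$. Stopping a sampler after $m$ reads and applying Markov's inequality gives
$$2M_\varepsilon/m\ge D-D'-2\varepsilon-o(1).\tag{10}$$

### A.2 The logarithm is necessary

Take the uniform prior on $\{0,1\}^{\mathbb N}$ and the class in (8). Under $\pi_w$, coordinate $z\le d$ has mean $g(x_z)$, where $g(x)=1/(1+e^{-1-x})$.

Let $E_k$ be the best uniform error in approximating $g$ on $[-\frac12,\frac12]$ by polynomials of degree $k$. By Bernstein's theorem, $E_k^{1/k}\to0$ holds only for restrictions of entire functions. Since $g$ has poles, there is $A\ge1$ with $E_k\ge e^{-Ak}$ for infinitely many $k$. For such $k$, Hahn–Banach duality gives probability measures $\omega,\omega'$ with the same first $k$ moments and $\omega(g)-\omega'(g)=2E_k$.

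Set $d=\lceil e^{3Ak}\rceil$, $\beta=2d$ and $m=\lfloor\beta ke^{-8A}/4\rfloor$, so that $2r/k\le e^{-8A}$. The sum (9) is at most $4\sum_{j>k}(r/2)^j/j!\le4e^{-8Ak}$. Thus $D'\le de^{-4Ak}\to0$.

On the first $d$ coordinates, the averaged posteriors are Bernoulli products whose means differ by at least $2e^{-Ak}\gg d^{-1/2}$. Thus $D\to1$. By (10), $M_{1/4}\ge cm\ge c'\beta\log\beta$. ∎

### A.3 Closure is necessary

The parameter consists of a bit $J$ and coordinates $\theta_z\in\{0,\frac13,\frac23,1\}$, $z\in\mathbb N$. The class consists of the coordinates and zero. Given $J=j$, the coordinates are independent under the prior, with moment generating function $Z_j$. For $j=0$ they are uniform. For $j=1$ we set
$$Z_1(w)=Z_0(w)+\tfrac1{100}\big(e^{w/3}-1\big)\big(e^{w/3}-e^{1/3}\big)^2.$$
As a cubic in $e^{w/3}$, this has positive coefficients that sum to one, so it defines a probability law.

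Let $g=\log(Z_1/Z_0)$ on $[0,\infty)$. It has a simple zero at $0$ and a double zero at $1$, and it is positive elsewhere. At infinity it has a positive limit and $g'$ decays exponentially. Hence $wg'(w)^2\le Cg(w)$.

Let $w_z$ be the total weight on coordinate $z$. The posterior odds of $J=1$ equal the prior odds times $e^\Gamma$, where $\Gamma=\sum_zg(w_z)\ge0$. The two conditional means of $\theta_z$ differ by $g'(w_z)$, and the conditional variances decay exponentially in $w_z$. For either choice $\nu(J=1)\in\{0.1,0.9\}$, the law of total variance gives
$$S(w)\le\max_{z,j}w_z\operatorname{Var}_{\pi_w}(\theta_z\mid J=j)+\pi_w(J=0)\sum_zw_zg'(w_z)^2\le C+C\Gamma e^{-\Gamma}.$$
So $\sup_bS_b<\infty$.

Let $\omega$ be the point mass at $0$, and let $\omega'$ be uniform on $\{\pm B/\sqrt d\}$. Under $\omega$ we have $\Gamma=0$. Since $g''(1)>0$, we can fix $B$ so that $e^\Gamma\ge10^4$ under $\omega'$ for all large $d$. By (9), the $\chi^2$ divergence between the laws of all the counts is
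$$\cosh(2rB^2/d)^d-1\le e^{2r^2B^4/d}-1.$$
Thus $D'\le0.01$ for $m=\lfloor c\beta^{3/2}\rfloor$ with $c$ small.

If $\nu(J=1)=0.1$, then $D\ge0.89$, and (10) gives $M_{1/4}\ge c'\beta^{3/2}$.

If $\nu(J=1)=0.9$, then $D\ge0.09$, and (10) gives $M_0\ge c'\beta^{3/2}$. In this case $\pi(J=0)\le0.1$ on every data set. To achieve error $1/4$, it therefore suffices to sample from $\pi(\cdot\mid J=1)$ with error $0.1$. That is the posterior of a product prior covered by (8), so Theorem 1(a) gives $M_{1/4}\le C\beta\log\beta$. ∎
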